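# THE EXACT APPROXIMATION THRESHOLD FOR ROBUST NASH EQUILIBRIA IN A CLASS OF MULTI-LEADER-FOLLOWER GAMES WITH INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Fukushima studied quadratic multi-leader single-follower games under uncertainty in which each leader makes a bilinear payment to the follower. Their theory requires the follower to have equality constraints only. In this paper, we admit arbitrary closed convex constraints, which make the leaders' problems nonconvex, and we determine how close to equilibrium pure strategies are guaranteed to come. Suppose that each leader has a convex own cost and a compact convex strategy set containing the origin. Let $\kappa$ bound the ratio between the Hessians of a leader's total cost when none, and when all, of the follower's inequalities are imposed as equations. Then, for arbitrary compact uncertainty sets, some strategy tuple gives every leader at least the fraction $4\sqrt\kappa/(1+\sqrt\kappa)^2$ of the worst-case profit of a globally optimal deviation. If the follower's objective is known and a standard positive definiteness condition holds, the unique solution of a strongly monotone generalized variational inequality (GVI) is such a tuple. For rational polyhedral data and rational $\sqrt\kappa$, it can be computed in polynomial time. The fraction is optimal for every $\kappa>1$ when the number of leaders is unrestricted. Any larger fraction can be unattainable with a single inequality constraint, and it is NP-hard to attain even when an exact equilibrium exists. If the leaders estimate the follower's objective differently, attaining any fixed positive fraction is PPAD-hard.

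**Key words.** robust optimization, multi-leader-follower game, approximate Nash equilibrium, generalized variational inequality problem, hardness of approximation

**AMS subject classifications.** 91A10, 91A65, 90C33, 68Q17

## 1. Introduction.

In a multi-leader-follower game, several leaders compete with one another while anticipating the optimal reaction of a follower. A typical example is an electricity market, where generators choose their outputs knowing how the system operator will dispatch the network. The follower's inequality constraints, such as line capacities, are usually the reason for building the model. They also make the leaders' problems nonconvex, and a leader-follower (L/F) Nash equilibrium may then fail to exist [4, 19].

Hu and Fukushima [13] identified a well-behaved class of such games, in which each leader makes a bilinear payment to the follower. In [14], they allowed each leader to be uncertain about its own cost and about the follower's objective. They proved the existence and uniqueness of a robust L/F Nash equilibrium and computed it from a generalized variational inequality (GVI). These results assume that the follower has only equality constraints, and [14, Remark 4.1] points out that inequality constraints lie outside the framework.

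Other work on inequality constraints obtains equilibria from additional structure. Kulkarni and Shanbhag [18] assumed a quasi-potential. Herty, Steffensen, and Thünen [10] treated a class in which the reduced problems of the leaders remain convex. Downward, Zakeri, and Philpott [8] characterized the line capacities of a radial network under which the uncongested Cournot equilibrium survives. Another approach changes the game by convexification [19], smoothing [12], or penalization [11]. To our knowledge, these methods give no a priori bound on what a leader can gain by a global deviation in a game that has no equilibrium.

On the computational side, Carvalho et al. [5] showed that deciding existence is $\Sigma_2^p$-hard for games among Stackelberg leaders with separate followers. Kapron and Samieefar [15] studied the complexity of relaxed multi-leader-follower models. The work closest in spirit to ours is that of Harks et al. [9], who found the tight approximation factor for pure equilibria of a discrete multi-leader congestion game with an adversary.

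In this paper, we study the game of [14] with arbitrary convex constraints on the follower, and we measure equilibrium against global deviations in the original game. The answer depends on one curvature ratio $\kappa\ge1$, defined in section 2. If the leaders' own costs are strictly convex, $\kappa$ can be chosen independently of the follower's constraints. Put

$$\tau:=\sqrt\kappa,\qquad \varepsilon_\kappa:=\frac{(\tau-1)^2}{8},\qquad \alpha_\kappa:=\frac{(\tau+1)^2}{4\tau}=1+\frac{2\varepsilon_\kappa}{\tau}.\tag{1.1}$$

Under the convexity and compactness conditions of Assumption 2.1, we prove the following.

1. For all compact uncertainty sets, there is a strategy tuple with normalized regret at most $\varepsilon_\kappa$. If the zero strategy is feasible, no leader can increase its worst-case profit at this tuple by more than the factor $\alpha_\kappa$ (Theorem 3.2).
2. If the follower's objective is known and the positive definiteness condition of [14] holds, the unique solution of a strongly monotone GVI attains these bounds. For rational polyhedral data and rational $\tau$, it is computable in polynomial time. Uncertainty about the follower adds an explicit error term (Theorem 4.1 and Corollary 4.2).
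3. For any smaller constants, approximate equilibria may fail to exist, and finding one is NP-hard even if an exact equilibrium exists (Theorem 5.1). These constructions use many leaders. The constant $\varepsilon_\kappa$ is NP-hard to improve already for one leader (Theorem 5.4).
4. If the leaders hold different estimates of the follower's objective, attaining any constant factor is PPAD-hard, for every $\kappa>1$ (Theorem 5.5).

Thus, with a commonly known follower, guaranteed existence and polynomial-time computation have the same threshold. The threshold is often close to one. For example, $\kappa=2$ guarantees every leader more than 97% of its best-response profit. With equality constraints only, we have $\kappa=1$ and recover the existence theorem and the GVI of [14].

The method lets each leader act on a fixed conjecture about the follower's sensitivity. Conjectured responses are a familiar modeling device in power markets [6]. What is new here is that one particular conjecture, a geometric mean of two extreme curvatures, gives the best possible guarantee in the original game. The number $\alpha_\kappa$ is the classical Kantorovich constant of $\tau$.

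Section 2 describes the game and the equilibrium concepts. Section 3 proves existence, and section 4 treats uniqueness and computation. Section 5 contains the matching lower bounds. Section 6 applies the results to electricity markets, and section 7 concludes.

For a symmetric positive semidefinite matrix $Q$, we write $\|z\|_Q:=(z^\top Qz)^{1/2}$. The relation $Q\preceq Q'$ means that $Q'-Q$ is positive semidefinite. A nonsymmetric matrix is called positive (semi)definite if its symmetric part is. The Euclidean norm is $\|\cdot\|$, and $N_X$ is the normal cone mapping of a convex set $X$.

## 2. Preliminaries.

### 2.1. Multi-leader single-follower games with uncertainty.

Leader $\nu=1,\dots,N$ chooses $x^\nu\in\mathbb R^{n_\nu}$. We write $x=(x^\nu,x^{-\nu})$ and $X:=\prod_\nu X^\nu$. The leader's problem is

$$\begin{aligned}&\underset{x^\nu}{\text{minimize}}&&\tfrac12(x^\nu)^\top H_\nu x^\nu+\sum_{\nu'\ne\nu}(x^\nu)^\top E_{\nu\nu'}x^{\nu'}+(x^\nu)^\top R_\nu u^\nu+(x^\nu)^\top D_\nu y\\&\text{subject to}&&x^\nu\in X^\nu.\end{aligned}\tag{2.1}$$

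Leader $\nu$ anticipates that $y\in\mathbb R^m$ solves

$$\begin{aligned}&\underset{y}{\text{minimize}}&&\tfrac12y^\top By+\chi(Cy)+(c+v^\nu)^\top y-\sum_{\nu'=1}^N(x^{\nu'})^\top D_{\nu'}y\\&\text{subject to}&&Ay+a=0.\end{aligned}\tag{2.2}$$

The parameters $u^\nu\in U^\nu$ and $v^\nu\in V^\nu$ are uncertain. The only change from [14, section 4] is the term $\chi(Cy)$. Taking $\chi$ to be an indicator function gives inequality constraints $Cy\le b$, or any other closed convex constraint. We assume the following throughout.

*Assumption* 2.1.

(a) Each $X^\nu$ is nonempty, compact, and convex. Each $U^\nu$ and $V^\nu$ is nonempty and compact.

(b) Each $H_\nu$ is symmetric positive semidefinite, and $B$ is symmetric positive definite.

(c) The function $\chi$ is closed, proper, and convex, and $\chi(Cy)<\infty$ for some $y$ with $Ay+a=0$.

Let $y(s)$ be the unique minimizer of $\frac12y^\top By+\chi(Cy)+(c-s)^\top y$ subject to $Ay+a=0$. With $s(x):=\sum_\nu D_\nu^\top x^\nu$, the solution of (2.2) is $y(s(x)-v^\nu)$. Define the *unit cost* of leader $\nu$ by

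$$p_\nu(x,u,v):=\tfrac12H_\nu x^\nu+\sum_{\nu'\ne\nu}E_{\nu\nu'}x^{\nu'}+R_\nu u+D_\nu\,y(s(x)-v).$$

Its worst cost and worst-case profit are

$$\tilde\Theta_\nu(x):=\sup\{(x^\nu)^\top p_\nu(x,u,v)\mid u\in U^\nu,\ v\in V^\nu\},\qquad \pi_\nu(x):=-\tilde\Theta_\nu(x).$$

As in [14], a *robust L/F Nash equilibrium* is a Nash equilibrium for the costs $\tilde\Theta_\nu$. The game is *without uncertainty* if every $U^\nu$ is a singleton and every $V^\nu=\{0\}$. When $U^\nu=\{u^\nu\}$, we call $R_\nu u^\nu$ the *linear coefficient* of leader $\nu$.

### 2.2. The curvature ratio and approximate equilibria.

Let $P^+$ and $P^-$ be the orthogonal projectors onto $B^{1/2}\ker A$ and $B^{1/2}(\ker A\cap\ker C)$, respectively. Put

$$G^\pm:=B^{-1/2}P^\pm B^{-1/2},\qquad \bar G:=\tfrac12(G^++G^-),\qquad \Gamma:=G^+-G^-,$$

$$S_\nu:=H_\nu+2D_\nu G^-D_\nu^\top,\qquad S_\nu^+:=H_\nu+2D_\nu G^+D_\nu^\top,\qquad \|\cdot\|_\nu:=\|\cdot\|_{S_\nu}.$$

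For constraints $Cy\le b$, the matrix $S_\nu^+$ is the Hessian of leader $\nu$'s cost when the inequalities are dropped. The matrix $S_\nu$ is the Hessian when $Cy$ is held fixed.

DEFINITION 2.2. *For $\kappa\ge1$, the game is $\kappa$-conditioned if $S_\nu^+\preceq\kappa S_\nu$ for all $\nu$.*

The games of [14] have $C=0$ and are $1$-conditioned. In general, $0\preceq G^-\preceq G^+\preceq B^{-1}$. Hence, if all $H_\nu$ are positive definite, the value

$$\kappa=1+2\max_\nu\lambda_{\max}(H_\nu^{-1}D_\nu B^{-1}D_\nu^\top)$$

is admissible whatever the follower's constraints are.

DEFINITION 2.3. *Let $\varepsilon\ge0$ and $\alpha\ge1$. A tuple $x\in X$ is an $\varepsilon$-regret equilibrium if*

$$\tilde\Theta_\nu(x)-\tilde\Theta_\nu(w,x^{-\nu})\le\varepsilon\|x^\nu\|_\nu^2\quad\text{for all }w\in X^\nu\tag{2.3}$$

*holds for every $\nu$. When $0\in X$, it is an $\alpha$-factor equilibrium if*

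$$\pi_\nu(w,x^{-\nu})\le\alpha\,\pi_\nu(x)\quad\text{for all }w\in X^\nu\tag{2.4}$$

*holds for every $\nu$.*

The second notion is the usual multiplicative one. The first also applies when a leader cannot stay out of the game. For $\varepsilon=0$ or $\alpha=1$, they reduce to the robust L/F Nash equilibrium.

The next lemma is a form of the firm nonexpansiveness of proximal mappings.

LEMMA 2.4. *For all $s,s',z\in\mathbb R^m$,*

$$\bigl|z^\top\bigl(y(s')-y(s)-\bar G(s'-s)\bigr)\bigr|\le\tfrac12\|z\|_\Gamma\,\|s'-s\|_\Gamma.\tag{2.5}$$

*In particular, $y(\cdot)$ is Lipschitz continuous and monotone.*

*Proof.* Let $g$ be the sum of $\chi(C\,\cdot)$ and the indicator function of $\{y\mid Ay+a=0\}$. Then $s-c-By(s)\in\partial g(y(s))$. Put $\eta:=B^{1/2}(y(s')-y(s))$ and $\sigma:=B^{-1/2}(s'-s)$.

Monotonicity of $\partial g$ gives $(\sigma-\eta)^\top\eta\ge0$. Since $g$ is invariant under translations in $\ker A\cap\ker C$, its subgradients are orthogonal to that subspace, so $P^-(\sigma-\eta)=0$. Also $P^+\eta=\eta$.

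The matrix $P:=P^+-P^-$ is an orthogonal projector. The preceding relations give $\eta=P^-\sigma+P\eta$ and $(P\sigma-P\eta)^\top P\eta\ge0$. The latter says that $\|P(\eta-\frac12\sigma)\|\le\frac12\|P\sigma\|$. Since

$$y(s')-y(s)-\bar G(s'-s)=B^{-1/2}P(\eta-\tfrac12\sigma),$$

the Cauchy–Schwarz inequality yields (2.5), and hence Lipschitz continuity. Taking $z=s'-s$ gives $z^\top(y(s')-y(s))\ge z^\top G^-z\ge0$. ∎

### 2.3. GVI problem.

Given a set-valued mapping $\mathcal F$, the problem GVI$(X,\mathcal F)$ asks for $x\in X$ and $\xi\in\mathcal F(x)$ such that $\xi^\top(x'-x)\ge0$ for all $x'\in X$. We use the following standard fact.

LEMMA 2.5. *If $\mathcal F$ has nonempty convex values and a compact graph over $X$, then* GVI$(X,\mathcal F)$ *has a solution.*

*Proof.* Let $K$ be a closed ball containing all values of $\mathcal F$, and let $\Pi_X$ be the projection onto $X$. Apply Kakutani's theorem to $(x,\xi)\mapsto\{\Pi_X(x-\xi)\}\times\mathcal F(x)$ on $X\times K$. ∎

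## 3. Existence of approximate robust L/F Nash equilibria.

In this section and the next, the game is $\kappa$-conditioned, and $\tau$, $\varepsilon_\kappa$, $\alpha_\kappa$ are given by (1.1). We first show that, in every scenario, the vector $p_\nu+\frac\tau2S_\nu x^\nu$ is a global approximate subgradient of the leader's nonconvex cost. Unlike the true gradient, this vector is continuous in $x$.

LEMMA 3.1. *Fix $\nu$, $x$, $u$, $v$, and $w\in\mathbb R^{n_\nu}$. Put $p:=p_\nu(x,u,v)$, $p':=p_\nu((w,x^{-\nu}),u,v)$, and $d:=w-x^\nu$. Then*

$$w^\top p'-(x^\nu)^\top p\ \ge\ d^\top\Bigl(p+\frac\tau2S_\nu x^\nu\Bigr)-\varepsilon_\kappa\|x^\nu\|_\nu^2+\frac18\bigl[(\tau+1)\|d\|_\nu-(\tau-1)\|w\|_\nu\bigr]^2.\tag{3.1}$$

*Proof.* Let $Q:=D_\nu\Gamma D_\nu^\top=\frac12(S_\nu^+-S_\nu)$, so that $0\preceq Q\preceq\frac{\kappa-1}2S_\nu$. Apply (2.5) with $z=D_\nu^\top w$ and $s'-s=D_\nu^\top d$. Since $2\bar G=2G^-+\Gamma$, we obtain

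$$2w^\top(p'-p)\ge w^\top S_\nu d-\bigl(\|w\|_Q\|d\|_Q-w^\top Qd\bigr).$$

The expression in parentheses equals $\inf_{t>0}\frac12\|tw-d/t\|_Q^2$, so it is nondecreasing in $Q$ with respect to $\preceq$. Replacing $Q$ by $\frac{\kappa-1}2S_\nu$ gives

$$2w^\top(p'-p)\ge\frac{\tau^2+1}2\,w^\top S_\nu d-\frac{\tau^2-1}2\,\|w\|_\nu\|d\|_\nu.$$

Because $w=x^\nu+d$, we have

$$2w^\top S_\nu d=\|w\|_\nu^2+\|d\|_\nu^2-\|x^\nu\|_\nu^2,\qquad 2d^\top S_\nu x^\nu=\|w\|_\nu^2-\|d\|_\nu^2-\|x^\nu\|_\nu^2.$$

Substituting these identities and collecting terms, we find

$$2w^\top(p'-p)-\tau\,d^\top S_\nu x^\nu\ge\frac14\bigl[(\tau+1)\|d\|_\nu-(\tau-1)\|w\|_\nu\bigr]^2-\frac{(\tau-1)^2}4\|x^\nu\|_\nu^2.$$

Since $w^\top p'-(x^\nu)^\top p=d^\top p+w^\top(p'-p)$, this is (3.1). ∎

THEOREM 3.2. *Under Assumption* 2.1, *every $\kappa$-conditioned game* (2.1)–(2.2) *has an $\varepsilon_\kappa$-regret equilibrium. If $0\in X$, it has one that is also an $\alpha_\kappa$-factor equilibrium.*

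*Proof.* Let $W_\nu(x)$ be the set of worst cases, that is, of pairs $(u,v)\in U^\nu\times V^\nu$ with $(x^\nu)^\top p_\nu(x,u,v)=\tilde\Theta_\nu(x)$. By continuity and compactness, $W_\nu$ has nonempty values and a compact graph over $X$. Define

$$\mathcal F_\nu(x):=\operatorname{conv}\{p_\nu(x,u,v)\mid(u,v)\in W_\nu(x)\}+\frac\tau2S_\nu x^\nu,\qquad\mathcal F:=\prod_\nu\mathcal F_\nu.$$

By Carathéodory's theorem, the graph of $\mathcal F$ is compact. Lemma 2.5 gives a solution $x$ of GVI$(X,\mathcal F)$.

Fix $\nu$. Since $X$ is a product, there are finitely many $(u_j,v_j)\in W_\nu(x)$ and convex weights $\lambda_j$ such that $\bar p:=\sum_j\lambda_jp_\nu(x,u_j,v_j)$ satisfies

$$(w-x^\nu)^\top\Bigl(\bar p+\frac\tau2S_\nu x^\nu\Bigr)\ge0\quad\text{for all }w\in X^\nu.\tag{3.2}$$

Moreover,

$$\tilde\Theta_\nu(x)=(x^\nu)^\top\bar p,\qquad\tilde\Theta_\nu(w,x^{-\nu})\ge\sum_j\lambda_j\,w^\top p_\nu((w,x^{-\nu}),u_j,v_j).$$

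Averaging (3.1) over these scenarios and using (3.2) gives (2.3) with $\varepsilon=\varepsilon_\kappa$.

If $0\in X$, then (3.2) with $w=0$ gives $\pi_\nu(x)\ge\frac\tau2\|x^\nu\|_\nu^2$. Therefore

$$\pi_\nu(w,x^{-\nu})\le\pi_\nu(x)+\varepsilon_\kappa\|x^\nu\|_\nu^2\le\Bigl(1+\frac{2\varepsilon_\kappa}\tau\Bigr)\pi_\nu(x)=\alpha_\kappa\pi_\nu(x).\qquad∎$$

*Remark* 3.1. The proofs of Theorems 3.2 and 4.1 use the follower only through (2.5). Suppose instead that $y(s)$ solves a variational inequality over a fixed nonempty closed convex set with mapping $F-s$, where $F$ is continuous and $(F(y)-F(y'))^\top(y-y')\ge\|y-y'\|_B^2$. Then $(\sigma-\eta)^\top\eta\ge0$ still holds in the proof of Lemma 2.4, which gives (2.5) with $G^-=0$ and $G^+=B^{-1}$. With these matrices, both theorems also cover several followers who play a strongly monotone Nash game.

## 4. A uniqueness result and computation by way of a GVI.

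The mapping $\mathcal F$ above need not be monotone. We now construct a strongly monotone GVI. Define

$$T_\nu(x):=p_\nu(x,0,0)+\frac\tau2S_\nu x^\nu,\qquad\phi_\nu(w):=\max_{u\in U^\nu}w^\top R_\nu u+\max_{v\in V^\nu}\bigl(-w^\top D_\nu\bar Gv\bigr).$$

With $T:=(T_\nu)_{\nu=1}^N$ and the convex function $\phi(x):=\sum_\nu\phi_\nu(x^\nu)$, consider

$$0\in T(x)+\partial\phi(x)+N_X(x).\tag{4.1}$$

For $C=0$ and $\kappa=1$, this is the GVI of [14, section 4].

Let $\mathcal J$ be the block matrix with diagonal blocks $H_\nu$ and off-diagonal blocks $E_{\nu\nu'}$, and put

$$\mathcal J_\kappa:=\mathcal J+\tfrac12\operatorname{diag}(\tau S_\nu-H_\nu).$$

Since $H_\nu\preceq\tau S_\nu$, the matrix $\mathcal J_\kappa$ is positive definite whenever $\mathcal J$ is, which is the assumption of [14, Theorem 4.3].

THEOREM 4.1. *Suppose that Assumption* 2.1 *holds, the game is $\kappa$-conditioned, and $\mathcal J_\kappa$ is positive definite.*

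(a) *Problem* (4.1) *has a unique solution $x^*$. For all sufficiently small $\mu>0$, the forward-backward iteration*

$$x_{j+1}:=\operatorname*{argmin}_{x\in X}\Bigl\{\frac1{2\mu}\|x-x_j+\mu T(x_j)\|^2+\phi(x)\Bigr\}\tag{4.2}$$

*converges linearly to $x^*$ from any starting point.*

(b) *Let $r_\nu:=\|x^{*,\nu}\|_\nu$ and $\beta_\nu:=\sqrt{(\kappa-1)/8}\,\max_{v\in V^\nu}\|v\|_\Gamma$. For all $\nu$ and $w\in X^\nu$,*

$$\tilde\Theta_\nu(x^*)-\tilde\Theta_\nu(w,x^{*,-\nu})\le\varepsilon_\kappa r_\nu^2+\frac{\tau+3}2\,\beta_\nu r_\nu+\frac12\beta_\nu^2.\tag{4.3}$$

(c) *If all $\beta_\nu$ vanish, in particular if all $V^\nu=\{0\}$, then $x^*$ is an $\varepsilon_\kappa$-regret equilibrium. If in addition $0\in X$, it is an $\alpha_\kappa$-factor equilibrium.*

*Proof.* (a) Let $D$ be the matrix obtained by stacking the $D_\nu$. Then

$$T(x)=\mathcal J_\kappa x+D\,y(D^\top x).$$

By Lemma 2.4, $T$ is strongly monotone with some modulus $\sigma>0$ and Lipschitz continuous with some constant $L$. For $0<\mu<2\sigma/L^2$, the mapping $I-\mu T$ is a contraction. The iteration (4.2) composes it with a proximal mapping, which is nonexpansive. The fixed points of the composition are the solutions of (4.1), so Banach's theorem applies.

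(b) Fix $\nu$, write $r:=r_\nu$ and $\beta:=\beta_\nu$, and let

$$\hat\Theta(w):=w^\top p_\nu((w,x^{*,-\nu}),0,0)+\phi_\nu(w).$$

By (2.5) and $D_\nu\Gamma D_\nu^\top\preceq\frac{\kappa-1}2S_\nu$, every $v\in V^\nu$ and $s\in\mathbb R^m$ satisfy

$$\bigl|w^\top D_\nu\bigl(y(s-v)-y(s)+\bar Gv\bigr)\bigr|\le\beta\|w\|_\nu.$$

Taking maxima over $u$ and $v$ gives

$$|\tilde\Theta_\nu(w,x^{*,-\nu})-\hat\Theta(w)|\le\beta\|w\|_\nu.\tag{4.4}$$

Let $w\in X^\nu$ and $d:=w-x^{*,\nu}$. By (4.1) and the convexity of $\phi_\nu$,

$$d^\top T_\nu(x^*)+\phi_\nu(w)-\phi_\nu(x^{*,\nu})\ge0.\tag{4.5}$$

Put $t:=(\tau+1)\|d\|_\nu-(\tau-1)\|w\|_\nu$. Lemma 3.1 with $(u,v)=(0,0)$ and (4.5) give

$$\hat\Theta(x^{*,\nu})-\hat\Theta(w)\le\varepsilon_\kappa r^2-t^2/8.$$

Since $\|d\|_\nu\ge\|w\|_\nu-r$, we also have $\|w\|_\nu\le\frac12(t+(\tau+1)r)$. By (4.4), the left-hand side of (4.3) is therefore at most

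$$\varepsilon_\kappa r^2-\frac{t^2}8+\beta(r+\|w\|_\nu)\le\varepsilon_\kappa r^2+\frac{\tau+3}2\beta r+\Bigl(\frac{\beta t}2-\frac{t^2}8\Bigr).$$

The last term in parentheses is at most $\beta^2/2$.

(c) The first claim is (4.3). If $0\in X$, then (4.4) and (4.5) with $w=0$ give $\pi_\nu(x^*)=-\hat\Theta(x^{*,\nu})\ge\frac\tau2r^2$. We conclude as in Theorem 3.2. ∎

The uniqueness in (a) concerns the solution of (4.1). The game usually has other approximate equilibria as well. Each step of (4.2) solves the follower's problem once and one convex problem per leader, and it requires no information about active sets.

COROLLARY 4.2. *Under the assumptions of Theorem* 4.1, *suppose that $\chi$ represents constraints $Cy\le b$, that all $X^\nu$ and $U^\nu$ are polytopes given by linear inequalities, and that all $V^\nu=\{0\}$. If the data and $\tau$ are rational, then $x^*$ can be computed exactly in polynomial time.*

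*Proof.* If the columns of a rational matrix $Z$ form a basis of $\ker A\cap\ker C$, then $G^-=Z(Z^\top BZ)^{-1}Z^\top$. Hence $\mathcal J_\kappa$ is rational and computable in polynomial time.

Let $R:=\operatorname{diag}(R_\nu)$, and let $\mathcal Y$ be the follower's feasible set. A tuple $x$ solves (4.1) if and only if, for some $y$ and $u$, the triple $(x,y,u)$ solves the variational inequality over $X\times\mathcal Y\times\prod_\nu U^\nu$ with mapping

$$\begin{pmatrix}\mathcal J_\kappa&D&R\\-D^\top&B&0\\-R^\top&0&0\end{pmatrix}\begin{pmatrix}x\\y\\u\end{pmatrix}+\begin{pmatrix}0\\c\\0\end{pmatrix}.$$

This matrix is positive semidefinite. After splitting the free variables, the KKT system is a solvable linear complementarity problem with a rational positive semidefinite matrix. Such problems can be solved exactly in polynomial time [17]. ∎

## 5. Sharpness of the bounds.

### 5.1. Nonexistence and NP-hardness below the threshold.

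The lower bounds hold for very simple games, in which the leaders interact only through the follower.

THEOREM 5.1. *Fix $\kappa>1$, $0\le\varepsilon<\varepsilon_\kappa$, and $1\le\alpha<\alpha_\kappa$. Consider $\kappa$-conditioned games without uncertainty, with any number of leaders, in which every $X^\nu$ is an interval containing $0$, every $H_\nu$ is positive, every $E_{\nu\nu'}$ is zero, $B$ is diagonal, and the follower has only sign constraints.*

(a) *Some such game, with $m=1$ and the single constraint $y\le0$, has neither an $\varepsilon$-regret equilibrium nor an $\alpha$-factor equilibrium.*

(b) *It is NP-hard to distinguish such games that have an exact L/F Nash equilibrium from those that have neither kind of approximate equilibrium. It is also NP-hard to find either kind under the promise that an exact equilibrium exists.*

By decreasing $\kappa$ slightly, we may assume that $\tau=\sqrt\kappa$ is rational. Put $k:=(\kappa-1)/2$. All leaders constructed in this subsection have $S_\nu=1$ and $S_\nu^+=\kappa$. We call a leader's strategy *tolerable* if at least one of (2.3) and (2.4) holds for that leader.

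A *large leader* has the strategy set $[0,\tau]$. Its cost is built from

$$f_e(w):=\tfrac12w^2-\tfrac{\tau+1}2w+kw\min\{w-e,0\},$$

which has a kink at $e$. The function $f_1$ has the two global minimizers

$$w_-:=\frac{\tau+1}{2\tau}<1<w_+:=\frac{\tau+1}2,\qquad\text{with}\quad f_1(w_\pm)=f_1(1)-\varepsilon_\kappa.\tag{5.1}$$

We first show that a large leader cannot stay near its kink.

LEMMA 5.2. *There is a rational $\delta\in(0,1]$, depending only on $\tau$, $\varepsilon$, and $\alpha$, with the following property. If $|x-e|\le\delta$ and $|h|\le\delta$, then $x\in[0,\tau]$ is not tolerable for the cost $f_e(w)-hw$.*

*Proof.* First let $e=x$ and $h=0$. The profit at $x$ is $\frac12x(\tau+1-x)$.

If $x\le1$, this is at most $\tau/2$, whereas $w_+$ yields the profit $\tau/2+\varepsilon_\kappa$.

If $x\ge1$, write the profit as $\frac12\lambda x^2$, where $0<\lambda\le\tau$. The strategy $w_-x$ yields the profit $\frac12x^2(\lambda w_-+\frac{\kappa-1}4)$. The gain is

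$$\frac{x^2}2\Bigl(\frac{\kappa-1}4-\lambda\,\frac{\tau-1}{2\tau}\Bigr)\ge\varepsilon_\kappa x^2.$$

In both cases, with $r:=\max\{1,x\}$, the best gain is at least $\varepsilon_\kappa r^2$ and the current profit is at most $\frac\tau2r^2$. By (1.1), the best gain strictly exceeds both $\varepsilon x^2$ and $\alpha-1$ times the current profit. These quantities are continuous in $(x,e,h)$. The strict inequalities therefore persist in a neighborhood of the compact set $\{(x,x,0)\mid0\le x\le\tau\}$. ∎

Next we use many small leaders to keep the kink next to the large leader's strategy. Given $0<\rho\le k\delta/4$, put

$$\eta:=\rho/\kappa,\qquad M:=\lceil3\alpha(\tau+1)/\eta\rceil.\tag{5.2}$$

Note that $\eta\le1$. A *small leader* has the strategy set $[0,\eta]$ and a cost $w\,p(w)$, where the unit cost $p$ is Lipschitz continuous with constant $\kappa/2$ for fixed strategies of the rivals.

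A *market* consists of one large leader with strategy $x$, at least $M$ small leaders whose strategies sum to $z$, and one follower variable with response

$$y=k\min\{x+z-\tau-1,\ 0\}.$$

The large leader's cost is $f_e$ with $e:=\tau+1-z$, so that $y=k\min\{x-e,0\}$.

LEMMA 5.3. *Suppose that, at some strategy tuple, the unit cost of every small leader in a market lies in $[y+\rho,\ y+\frac34k\delta]$. Then some leader of the market has a strategy that is not tolerable.*

*Proof.* Assume that all strategies in the market are tolerable. Since $\varepsilon\le\kappa/8$, we have $\varepsilon\eta\le\rho/8$.

Suppose that $x\ge e$. Then $y=0$, and every small leader has unit cost at least $\rho$. A small leader playing $w>0$ would have negative profit and would gain at least $\rho w>\varepsilon w^2$ by playing $0$. Thus $z=0$ and $e=\tau+1>x$, a contradiction.

Suppose that $x<e-\delta$. Then $y<-k\delta$, so a small leader playing $w$ has a unit cost $-q$ with $q\ge k\delta/4\ge\rho$. Its unit cost varies by at most $\rho/2$ on $[0,\eta]$, so playing $\eta$ yields a profit of at least $q\eta/2$. Tolerability gives

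$$q\eta/2\le\alpha qw\qquad\text{or}\qquad q\eta/2\le qw+\varepsilon w^2\le\tfrac98qw.$$

In either case $w\ge\eta/(3\alpha)$. Hence $z\ge\tau+1$ and $e\le0\le x$, again a contradiction.

Thus $|x-e|\le\delta$, which contradicts Lemma 5.2. ∎

*Proof of Theorem* 5.1. (a) Take $\rho=k\delta/4$, $B=1/k$, $c=\tau+1$, and the constraint $y\le0$. Take one large leader with linear coefficient $-(\tau+1)/2$ and $M$ small leaders with linear coefficient $\rho$. Let $H_\nu=D_\nu=1$ for all of them. This is a market, and a small leader playing $w$ has the unit cost $\frac12w+\rho+y$. Lemma 5.3 applies at every strategy tuple.

(b) We reduce from 3-SAT. Consider a formula with variables indexed by $i$ and with $J$ clauses indexed by $j$. Fix an integer $K\ge3\alpha(\tau+1)+1$, and put

$$\gamma:=\min\Bigl\{\frac\delta{6JK},\ \frac{k\delta}\tau\Bigr\},\qquad\rho:=\frac{\gamma\delta}8.$$

Then $\rho\le k\delta/4$. Define $\eta$ and $M$ by (5.2), so that $M\eta\le K$ and $M=O(J)$.

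*Construction.* The follower has variables $y_j\le0$, $y_i'\le0$, and $t_i\in\mathbb R$. Apart from the payments, its objective is

$$\sum_j\Bigl(\frac{y_j^2}{2k}+(\tau+1)y_j\Bigr)+\sum_i\Bigl(\frac{(y_i')^2}{2k}+y_i'+2t_i^2+t_i\Bigr).$$

There is one leader for each variable and one for each clause. There are also $M$ small leaders for each occurrence of a variable $i$ in a clause $j$. The sign of the occurrence is $\sigma=-1$ if the variable is negated and $\sigma=1$ otherwise. The data are as follows.

| Leader | $X^\nu$ | $H_\nu$ | Linear coefficient | $D_\nu y$ |
|---|---|---|---|---|
| variable $i$ | $[0,\tau]$ | $1/2$ | $1/4-(\tau+1)/2$ | $y_i'+t_i$ |
| clause $j$ | $[0,\tau]$ | $1$ | $-(\tau+1)/2$ | $y_j$ |
| occurrence $(i,j,\sigma)$ | $[0,\eta]$ | $1-\gamma^2/2$ | $0$ | $y_j-\sigma\gamma t_i$ |

The game has polynomial size. The matrix $G^-$ is diagonal, with entries $1/4$ for the $t_i$ and $0$ elsewhere, and $G^+=B^{-1}$. Hence $S_\nu=1$ and $S_\nu^+=\kappa$ for all leaders. The unit cost of a small leader has Lipschitz constant $\frac12H_\nu+\frac14\gamma^2+k=\kappa/2$. Thus the leaders belonging to clause $j$, together with $y_j$, form a market.

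Let $x_i$ be the strategy of variable leader $i$. Let $Z_i$ be the sum of the strategies of the small leaders attached to $i$, each multiplied by its sign. Then

$$\gamma|Z_i|\le3JK\gamma\le\delta/2,\qquad y_i'=k\min\{x_i-1,0\},\qquad t_i=\tfrac14(x_i-1-\gamma Z_i).$$

The cost of variable leader $i$ is therefore $f_1(w)-\frac14\gamma Z_iw$. If $x_i$ is tolerable, Lemma 5.2 gives $|x_i-1|>\delta$. It follows that $\delta/8\le|t_i|\le\tau/2$, and

$$\operatorname{sign}t_i=\operatorname{sign}(x_i-1),\qquad\rho\le\gamma|t_i|\le k\delta/2.\tag{5.3}$$

*Tolerable strategies give a satisfying assignment.* Suppose that all strategies are tolerable, and declare variable $i$ true if $x_i>1$. If clause $j$ were violated, (5.3) would give $-\sigma\gamma t_i\in[\rho,k\delta/2]$ for each of its occurrences. The unit costs $\frac12H_\nu w+y_j-\sigma\gamma t_i$ of its small leaders would then lie in $[y_j+\rho,\ y_j+\frac34k\delta]$, contradicting Lemma 5.3. Hence an approximate equilibrium of either kind yields a satisfying assignment.

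*A satisfying assignment gives an exact equilibrium.* Let the small leaders of true literals play $\eta$, and let the other small leaders play $0$. Then $Z_i\ge0$ for true variables and $Z_i\le0$ for false ones. By (5.1), the function $f_1(w)-\frac14\gamma Z_iw$ has a global minimizer in $[w_+,\tau]$ in the first case, and one in $[0,w_-]$ in the second. Let $x_i$ be such a minimizer. It is tolerable, so (5.3) holds.

Every clause has a true literal, so the strategies of its small leaders sum to at least $M\eta\ge\tau+1+\eta$. Thus $y_j=0$, and this remains so after any unilateral deviation. Let each clause leader play $w_+$, which is then optimal.

The cost of a small leader is now a convex quadratic function with second derivative $1$. For a false literal, its derivative at $0$ is $-\sigma\gamma t_i\ge\rho$. For a true literal, its derivative at $\eta$ is at most $\eta-\rho\le0$. All small leaders therefore play optimally, and the tuple is an exact equilibrium. ∎

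### 5.2. The case of a single leader.

For $N=1$, the game is a bilevel program and has an optimal solution. Even then, the regret bound attained in Corollary 4.2 cannot be improved efficiently unless P = NP.

We use the following consequence of the PCP theorem [1] and parallel repetition [20]. A *label cover* instance consists of a bipartite graph without isolated vertices, a finite label set $\Sigma$, and a map $\psi_{ij}:\Sigma\to\Sigma$ for each edge $(i,j)$. A labeling satisfies the edge if $\psi_{ij}$ sends the label of the left vertex $i$ to the label of the right vertex $j$. For every $\delta>0$, there is a fixed $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\delta$ of the edges.

The use of such instances for nonconvex quadratic optimization goes back to Bellare and Rogaway [3]. Our encoding is a biased version of the long code [2].

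THEOREM 5.4. *Fix $\kappa>1$ and $0\le\varepsilon<\varepsilon_\kappa$. It is NP-hard to find an $\varepsilon$-regret equilibrium of a $\kappa$-conditioned game without uncertainty, even if $N=1$, $H_1=I$, $X$ is a polytope, and the follower's constraints are $y\le0$.*

*Proof.* Again we may assume that $\tau$ is rational. Choose a finite set $\Omega$ and a function $\xi$ on it that equals $w_+-1$ on a fraction $1/(\tau+1)$ of $\Omega$ and $w_--1$ elsewhere. Under the uniform distribution, $\xi$ has mean zero and some variance $\sigma^2>0$.

Given a label cover instance, let $\mathcal M$ be the polytope of families $(\mu_i)$ of probability vectors on $\Sigma$, indexed by the left vertices, such that the image distribution $\psi_{ij}\mu_i$ depends only on $j$. If $\mathcal M$ is empty, the instance is not fully satisfiable. Otherwise, let $X\subseteq\mathbb R^n$ be the image of $\mathcal M$ under

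$$x_{ij,\omega}:=1+\sum_{l\in\Sigma}\mu_i(l)\,\xi(\omega_l)\qquad\bigl((i,j)\text{ an edge},\ \omega\in\Omega^\Sigma\bigr).$$

The functions $\omega\mapsto\xi(\omega_l)$ are orthogonal, so this affine map is injective. A linear description of $X$ is thus computable in polynomial time. All coordinates of points of $X$ lie in $[w_-,w_+]$.

Let $\mathbf 1$ be the vector of ones. Take $H_1=D_1=I$, $B=I/k$, $c=\mathbf 1$, and the linear coefficient $-\frac{\tau+1}2\mathbf 1$. Then $S_1=I$, $S_1^+=\kappa I$, and the leader's cost is $\sum f_1(x_{ij,\omega})$. Put

$$\Psi(x):=\frac1n\sum\bigl(f_1(x_{ij,\omega})-\varepsilon x_{ij,\omega}^2\bigr).$$

If the instance is fully satisfiable, $X$ contains a point with all coordinates in $\{w_-,w_+\}$. By (5.1), every $\varepsilon$-regret equilibrium $x$ then satisfies $\Psi(x)\le f_1(1)-\varepsilon_\kappa$.

Suppose instead that no labeling satisfies more than a fraction $\delta$ of the edges. Given a point of $\mathcal M$, label the vertices independently, using $\mu_i$ on the left and $\psi_{ij}\mu_i$ on the right. The edge $(i,j)$ is satisfied with probability $\|\psi_{ij}\mu_i\|^2\ge\|\mu_i\|^2$. The average of $\|\mu_i\|^2$ over the edges is therefore at most $\delta$.

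By orthogonality, $\frac1n\|x-\mathbf 1\|^2\le\sigma^2\delta$ for all $x\in X$. Hence

$$\Psi(x)\ge f_1(1)-\varepsilon-L\sigma\sqrt\delta,$$

where $L$ is a Lipschitz constant of $f_1(w)-\varepsilon w^2$ on $[w_-,w_+]$. Choose $\delta$ so that $L\sigma\sqrt\delta<\varepsilon_\kappa-\varepsilon$. The value of $\Psi$ at any $\varepsilon$-regret equilibrium then distinguishes the two cases. ∎

### 5.3. Leaders with different estimates of the follower.

With equality constraints, the leader-specific sets $V^\nu$ do not affect the monotonicity of the GVI in [14]. With inequality constraints, they do not affect the existence bound of Theorem 3.2. They do, however, change the complexity. The next result shows that the restriction on $V^\nu$ in Corollary 4.2 cannot simply be dropped if a multiplicative guarantee is wanted. A related effect of player-specific costs is known for exact equilibria of splittable congestion games [16].

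We use the PPAD-complete problem PURE-CIRCUIT [7, Theorem 2.1]. An instance has $n$ nodes and a set of gates, each on three distinct nodes. Every node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that the following rules hold.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

THEOREM 5.5. *Fix $\kappa>1$ and $\alpha\ge1$. It is PPAD-hard to find an $\alpha$-factor equilibrium of a $\kappa$-conditioned game, even if $X^\nu=[0,1]$, $H_\nu>0$, $E_{\nu\nu'}=0$, $B=I$, the follower's constraints are $y\ge0$, all $U^\nu$ and $V^\nu$ are singletons, and an exact equilibrium exists.*

*Proof.* We may assume that $\alpha$ is an integer. Put $\ell:=1/(2\alpha)$ and $\gamma:=\ell/8$. For each node $i$, define an affine function $g_i$ of $z\in[0,1]^n$ as follows. If $i$ is the output of a NOR gate with inputs $j,j'$, let $g_i(z):=z_j+z_{j'}-\ell$. For the two outputs of a PURIFY gate with input $j$, use $-z_j$ and $\ell/2-z_j$, respectively.

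Write $g(z)+\gamma z=Lz-c$. The entries of the matrix $L$ lie in $[-1,1]$, its diagonal entries equal $\gamma$, and the components of $Lz-c$ lie in $[-3,3]$.

The follower has $y\in\mathbb R^n$, $B=I$, the vector $c$ just defined, and the constraints $y\ge0$. For each node $i$, there are $M:=\lceil n/(\gamma^2(\kappa-1))\rceil$ leaders. For each of them, $D_\nu^\top$ is the $i$th column of $L/M$, $H_\nu=2\gamma^2/M$, and the linear coefficient is $-3\gamma/M$. Its estimate $v^\nu$ has $i$th component $-3$ and all other components $3$. The game is $\kappa$-conditioned, since $S_\nu^+/S_\nu\le1+n/(\gamma^2M)$.

Let $z_i$ be the average strategy of the leaders of node $i$, so that $s(x)=Lz$. Such a leader anticipates $y_i=g_i(z)+\gamma z_i+3$ and $y_j=0$ for $j\ne i$. When it plays $w$, its cost is

$$\frac\gamma M\,w\,\bigl(g_i(z)+\gamma z_i+\gamma w\bigr).$$

Here $g_i$ does not depend on $z_i$. The cost is convex in the leader's own strategy, so an exact equilibrium exists by [14, Theorem 3.3].

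Consider an $\alpha$-factor equilibrium. If $g_i(z)\ge0$, every positive strategy has negative profit, so $z_i=0$. If $g_i(z)\le-\ell/2=-4\gamma$, playing $1$ yields a profit of at least $\frac\gamma{2M}|g_i(z)|$, while playing $w$ yields at most $\frac\gamma M|g_i(z)|w$. Thus $z_i\ge\ell$.

Assign to node $i$ the value $0$ if $z_i=0$, the value $1$ if $z_i\ge\ell$, and $\bot$ otherwise. The two implications above verify the NOR rule, and the PURIFY rule for inputs in $\{0,1\}$. For an arbitrary input $j$ of a PURIFY gate, the first output is $1$ if $z_j\ge\ell/2$, and the second output is $0$ if $z_j\le\ell/2$. The assignment therefore solves the instance. ∎

## 6. An application to electricity markets.

*Example* 6.1. Consider a network with $m$ nodes and linear net demand $c-B\lambda$ at nodal prices $\lambda$, where $B$ is diagonal and positive definite. Each generator is located at one node, has a convex quadratic or linear cost, and chooses an output between zero and its capacity.

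Given the injections $s$, the operator chooses net imports $r\in\mathcal R$ to maximize the consumers' gross surplus. The nonempty compact convex set $\mathcal R\subseteq\{r\mid\mathbf 1^\top r=0\}$ describes any lossless linear network with line limits. The operator's optimality conditions are

$$c-B\lambda=s+r,\qquad r\in\operatorname*{argmax}_{r'\in\mathcal R}\lambda^\top r'.$$

They say that $y:=-\lambda$ minimizes

$$\tfrac12y^\top By+\chi(y)+(c-s)^\top y,\qquad\chi(y):=\max_{r\in\mathcal R}(-y^\top r).$$

Since $\chi(y)=\chi(Cy)$ for $C:=I-\mathbf 1\mathbf 1^\top/m$, the Cournot game among generators who anticipate congestion has the form (2.1)–(2.2). Here

$$G^+=B^{-1},\qquad G^-=\mathbf 1\mathbf 1^\top/\operatorname{tr}B.$$

Leader $\nu$ at node $i$ has

$$\frac{S_\nu^+}{S_\nu}=\frac{H_\nu+2/B_{ii}}{H_\nu+2/\operatorname{tr}B},$$

and we may take $\kappa$ to be the largest of these ratios. It does not depend on the lines or their capacities. The matrix $\mathcal J_\kappa=\frac12\operatorname{diag}(H_\nu+\tau S_\nu)$ is positive definite even for linear costs.

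Theorem 4.1 therefore applies, and (4.2) computes outputs at which every generator earns at least the fraction $1/\alpha_\kappa$ of its best-response profit. By Theorem 3.2, such outputs also exist for worst-case profits when each generator has its own compact set of possible demand intercepts.

TABLE 6.1
*The guaranteed fraction of the best-response profit, rounded down.*

| $\kappa$ | 1 | 1.5 | 2 | 4 | 9 |
|---|---|---|---|---|---|
| $1/\alpha_\kappa$ | 1 | 0.989 | 0.970 | 0.888 | 0.750 |

For two identical nodes joined by one line, Borenstein, Bushnell, and Stoft [4] showed that pure equilibria can fail to exist. With linear net demand, this market is $2$-conditioned. Hence, for every line capacity, there are outputs at which each generator earns at least 97% of its best-response profit.

## 7. Conclusion.

We have determined what remains of the theory of Hu and Fukushima when the follower has inequality constraints. In the class of $\kappa$-conditioned games with feasible zero strategies, the best factor for which pure robust equilibria always exist is exactly $(1+\sqrt\kappa)^2/(4\sqrt\kappa)$. When the follower's objective is known and $\mathcal J_\kappa$ is positive definite, one strongly monotone GVI attains this factor, and improving it is NP-hard. Different estimates of the follower leave the existence threshold unchanged but make every constant factor PPAD-hard to attain. We have not determined the best factor for a fixed number of leaders, or the best efficiently computable factor for mixed strategies.
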